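# Serializing zero-sum Stochastic Games with Boundedly Many Actions at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Solvers for zero-sum stochastic games often bound the value by *serializing* each simultaneous move, *i.e.*, by making one player act first. These bounds can be very loose, and the usual repair, in which a player announces a discretized mixed strategy, costs a power of $1/\epsilon$. We show that a power of $\log(1/\epsilon)$ suffices when action sets are bounded. For $k\le k'$, we build a single acyclic turn-based game, with chance moves and intermediate rewards, of size $(k'\log\frac1\epsilon)^{O(k)}$. Its value is within $\epsilon$ of the Nash value of any $k\times k'$ matrix with entries in $[0,1]$ placed at its terminals. Substituting it in each state of a discounted game gives turn-based lower and upper bounds with any prescribed gap. More generally, take any monotone map with a fixed number of arguments that commutes with translations. The smallest acyclic turn-based game with bounded rewards and the smallest Boolean circuit that approximate it on the unit cube have the same size, up to factors polylogarithmic in $1/\epsilon$ and a constant factor in $\epsilon$. Already for $2\times2$ games, size $\Omega(\log\frac1\epsilon)$ is necessary, and polylogarithmic size requires unboundedly many successive decisions.**

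## I. Introduction

In a zero-sum stochastic game (zs-SG) [1], both players choose their actions at the same time, so each value update solves a matrix game. Turn-based games only need maxima, minima and averages. This is why search algorithms rely on *serializations*: making the maximizer move first gives a lower bound on the value, and making the minimizer move first gives an upper bound. Buffet et al. [2] initialize their algorithm zsSG-HSVI this way. On some of their benchmarks the two bounds coincide at the initial state, while on others computing them does not pay off. They leave open how such initializations should be computed, and to what precision.

We study the underlying question: *how closely can a small turn-based game imitate a simultaneous move?* The imitation must be fixed before the payoffs are known, since in a zs-SG they include the unknown values of the next states. Plain serialization fails on matching pennies. Letting one player announce a mixed strategy from a grid works, but takes about $(1/\epsilon)^{k-1}$ nodes for $k$ actions and precision $\epsilon$. Moreover, a game with discount factor $\gamma$ needs local precision of order $(1-\gamma)\epsilon$.

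We prove that this cost can be reduced exponentially. We call *gadget* an acyclic turn-based game with chance moves and intermediate rewards, and take terminal payoffs in $[0,1]$.

1. For $k\le k'$, one gadget of size $(k'\log\frac1\epsilon)^{O(k)}$ approximates all $k\times k'$ matrix games within $\epsilon$ (Theorem 2). It yields admissible turn-based bounds with any prescribed gap for discounted zs-SGs (Corollary 2).
2. Let $f$ be any monotone map with $D$ arguments that commutes with translations and vanishes at $0$. If a Boolean circuit of size $T$ approximates $f$ within $\epsilon/4$, then, for fixed $D$, a gadget of size $T\cdot\mathrm{polylog}(1/\epsilon)$ approximates it within $\epsilon$ (Theorem 1). A converse holds (Proposition 1). Thus, in fixed dimension, turn-based games are essentially as succinct as general computation on the maps they can express.
3. For $2\times2$ games, gadgets need size $\Omega(\log\frac1\epsilon)$, and size polynomial in $1/\epsilon$ if plays contain boundedly many decisions (Proposition 2).

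The obstacle is that backward induction can neither subtract two values nor amplify a difference. We carry Boolean computations as small offsets on top of a monotone quantity, called an *anchor*. The key step removes the anchor without shrinking the offset. The offset then drives a search for the value, one scale at a time.

These are results on representation, and we claim no practical speed-up. Section II discusses related work and Section III gives definitions. Section IV presents the constructions, Section V their limits, and Section VI concludes.

## II. Related Work

Plain serializations serve for pruning in simultaneous-move search [3] and as initial heuristics [2]. Announcing a sparse mixed strategy [4], [5] gives gadgets whose size is quasi-polynomial in the number of actions for fixed $\epsilon$. Every monotone map that commutes with translations has a turn-based representation with infinitely many actions [6], which can be discretized [7]. All these constructions use boundedly many successive decisions, so Proposition 2 rules out polylogarithmic size for them. To our knowledge, no polylogarithmic serialization was known.

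Turn-based stochastic games have recently been solved in quasi-polynomial time [8], and Ibsen-Jensen [9] gives a polynomial-time approximation algorithm for simultaneous-move games. These algorithms take the whole game as input. They do not provide a local replacement that is valid for all payoffs.

Gadgets are also neural networks with nonnegative weights. Such networks approximate all continuous monotone functions on a cube [10], [11], through grids whose size is a power of $1/\epsilon$. In growing dimension, monotonicity can be exponentially costly [12], [13]. Our results concern the opposite regime, of fixed dimension and growing precision.

We borrow four ideas:

- Simulating negations on top of a monotone quantity goes back to Berkowitz's slice functions [14].
- Iterated folding, and the counting of linear pieces, come from Telgarsky [15] and Yarotsky [16]. Ben-Tal and Nemirovski [17] use folding to approximate cones.
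- Rounding mixed strategies multiplicatively is used in [18].
- The closest earlier work is by Hrubeš and Pudlák [19], who simulate a monotone real gate of fixed arity on a finite domain by polylogarithmically many binary ones. The dyadic recursion in Lemma 3 adapts theirs. Their model charges unit cost for arbitrary monotone functions, whereas we must build everything from maxima, minima and averages, without amplification.

## III. Background

### A. Matrix Games and Stochastic Games

The Nash equilibrium value of a matrix $\Gamma$ is $\mathrm{NEV}(\Gamma)=\max_x\min_y x^\top\Gamma y$, where $x$ and $y$ range over mixed strategies.

A discounted zs-SG has finite sets of states $\mathcal S$ and actions $\mathcal A^1,\mathcal A^2$, transition probabilities $P$, rewards $r$, and a discount factor $\gamma\in[0,1)$. We rescale rewards to $[0,1-\gamma]$, so that values lie in $[0,1]$. For $V\in\mathbb R^{\mathcal S}$, let
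$$\Gamma^s(V)(a^1,a^2)=r(s,a^1,a^2)+\gamma\sum_{s'}P_{a^1,a^2}(s'|s)V(s').$$
Shapley's operator $(\mathcal HV)(s)=\mathrm{NEV}(\Gamma^s(V))$ is a monotone $\gamma$-contraction. Its fixed point $V^*$ is the value of the game [1].

### B. Gadgets

A map $f:\mathbb R^D\to\mathbb R$ is *topical* if it is nondecreasing and $f(z+c\mathbf 1)=f(z)+c$ for all real $c$. It is then 1-Lipschitz for the sup norm. If also $f(0)=0$, then $\min_i z_i\le f(z)\le\max_i z_i$. The map NEV is an example.

A *gadget* is a finite rooted acyclic graph with $D$ terminals. Every other node belongs to the maximizer, to the minimizer, or to chance, which has a fixed distribution over the outgoing edges. Edges carry fixed rewards. The *size* is the number of edges.

When terminal $i$ pays $z_i$, backward induction gives each node a value, which is a topical function of $z$. We identify nodes with their values. A gadget with root $F$ *$\epsilon$-serializes* $f$ if $|F(z)-f(z)|\le\epsilon$ for all $z\in[0,1]^D$.

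Throughout, $\epsilon=2^{-b}$ for an integer $b\ge2$, except in Corollary 2. For $\delta\le1$ a power of two, a Boolean circuit *$\delta$-computes* $f$ if it maps each $z\in([0,1]\cap\delta\mathbb Z)^D$, written in binary, to a multiple of $\delta$ within $\delta$ of $f(z)$.

### C. Networks

A *network* is an acyclic circuit on real inputs. Each gate is the maximum or the minimum of two earlier nodes, or an affine combination
$$c+\sum_i w_iX_i,\qquad w_i\ge0,\quad\sum_i w_i\le1.$$
Its size counts gates and wires. Every node is nondecreasing in every input. To *clamp* $X$ within $\kappa$ of $A$ is to compute $\max(A-\kappa,\min(X,A+\kappa))$.

## IV. Construction and Correctness Proof

### A. From Networks to Gadgets

Networks may discard probability mass, and gadgets may not. The missing mass can be sent to a current estimate $v$ of the value.

**Lemma 1.** *Let $C$ be a network, let $h>0$, and let $v,F_1,\dots,F_I$ be nodes of a gadget. Adding a number of edges linear in the size of $C$ gives a node of value*
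$$v+h\,C\big((F_1-v)/h,\dots,(F_I-v)/h\big).$$
*The new nonzero rewards are $h$ times the constants of $C$.*

*Proof.* Represent each node $X$ of $C$ by a gadget node of value $\tilde X=v+hX$. Inputs are represented by the $F_i$, and maxima and minima by decision nodes. An affine gate is represented by $hc+\sum_iw_i\tilde X_i+(1-\sum_iw_i)v$, which is a chance node with reward $hc$. □

### B. Digits and Staircases

The *level-$\ell$ interval of index $j$* is $[j2^\ell,(j+1)2^\ell]$. Define the triangle wave
$$\tau_\ell(x)=\mathrm{dist}(x,2^{\ell+1}\mathbb Z)-2^{\ell-1}.$$
It has slope $+1$ on level-$\ell$ intervals of even index and slope $-1$ on the others. It vanishes at their midpoints.

**Lemma 2.** *Let $x\in[0,2^n]$ and $c>0$.*

*(i) From two nodes of values $A+cx$ and $A-cx$, $O(n)$ further gates compute $A\pm c\,\tau_\ell(x)$ for all $0\le\ell\le n$. These gates depend only on $c$ and $n$.*

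*(ii) Let $0\le\ell\le n$, and let $x$ be at distance at least $\mu>0$ from $2^\ell\mathbb Z$. Then $|\tau_{\ell'}(x)|\ge\mu$ for $\ell<\ell'\le n$. From the signs of these numbers, $O(n)$ Boolean gates recover the level-$\ell$ interval containing $x$.*

*Proof.* (i) We have $\tau_n(x)=x-2^{n-1}$ and $\tau_{\ell-1}=2^{\ell-2}-|\tau_\ell|$. Hence
$$A+c\tau_{\ell-1}=\min(A+c\tau_\ell,\,A-c\tau_\ell)+c2^{\ell-2},$$
$$A-c\tau_{\ell-1}=\max(A+c\tau_\ell,\,A-c\tau_\ell)-c2^{\ell-2}.$$

(ii) The number $|\tau_{\ell'}(x)|$ is the distance from $x$ to the odd multiples of $2^{\ell'-1}$, which lie in $2^\ell\mathbb Z$. Also, $\tau_{\ell'}(x)>0$ exactly when bits $\ell'$ and $\ell'-1$ of $\lfloor x\rfloor$ differ. Bit $n$ is zero, so bits $n-1,\dots,\ell$ follow in turn. □

A *label* is a pair $\lambda=(\ell,\pi)$ with $1\le\ell\le n$ and $\pi\in\{0,1\}$. Its *plateaus* are the level-$\ell$ intervals whose index has parity $\pi$. Its *staircase* is
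$$S_\lambda(x)=\tfrac12\big(x-(-1)^\pi\tau_\ell(x)\big).$$
Lemma 2(i) computes it from the nodes $x$ and $0$. On a plateau with midpoint $m$, the staircase is constant and equal to $m/2$. On the other level-$\ell$ intervals it has slope 1.

### C. Evaluating a Monotone Predicate

The next lemma is the core of the paper. Its output has an amplitude $\kappa$ that does not decrease with the number $n$ of digits. The side inputs $B$ and $B_j^\pm$ are only needed in Section IV-E.

For $u\in[1,2^n-1]^D$, let $\underline u\le u\le\overline u$ be the nearest vectors with odd integer coordinates. They differ from $u$ by less than 2 in each coordinate.

**Lemma 3.** *Let $D,n\ge1$, $J\ge0$, $N=2^n$, $\omega=1/(D+1)$ and $\kappa=\omega/4$. Let a Boolean circuit of size $T$ compute*
$$g:\{\pm1\}^J\times\{0,\dots,N\}^D\to\{\pm1\}.$$
*One can build a network $C$ of size $O\big((2n)^D(T+D^2n+DJ)\big)$, with constants in $[-N,N]$ and inputs $u\in[1,N-1]^D$, $B$, and $B_1^\pm,\dots,B_J^\pm$, such that $\beta=(C-\omega B)/\kappa$ satisfies the following.*

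*(a) $|\beta|\le1$.*

*(b) Suppose that $B_j^\pm=B\pm\sigma_j$ with $|\sigma_j|\ge\frac14$ for all $j$, and let $\xi$ be the vector of signs of the $\sigma_j$. If $g^-\le g(\xi,\cdot)\le g^+$ for two nondecreasing maps $g^\pm:\{0,\dots,N\}^D\to\{\pm1\}$, then*
$$g^-(\underline u)\le\beta\le g^+(\overline u).$$

*Proof.* Networks are monotone, so it suffices to prove (b) when $u$ has odd integer coordinates.

For a sequence of labels $\Lambda=(\lambda_1,\dots,\lambda_d)$ with $0\le d\le D$, define the anchor
$$A_\Lambda=\omega\Big(B+\sum_{i\le d}\tfrac12S_{\lambda_i}(u_i)\Big).$$
Say that $u$ *fits* $\Lambda$ if $u_i$ lies in a plateau of $\lambda_i$ for each $i\le d$. In that case, let $u^\Lambda$ be $u$ with these $d$ coordinates replaced by the midpoints $m_i$ of their plateaus.

We build, by decreasing induction on $d$, nodes $K_\Lambda$ with two properties:

- **(P1)** $|K_\Lambda-A_\Lambda|\le\kappa$ on all admissible inputs.
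- **(P2)** Under the assumptions of (b), if $u$ is odd and fits $\Lambda$, then $g^-(u^\Lambda)\le(K_\Lambda-A_\Lambda)/\kappa\le g^+(u^\Lambda)$.

The node for the empty sequence is the desired $C$.

*Base case, $d=D$.* Write $\lambda_i=(\ell_i,\pi_i)$. Apply Lemma 2(i) to $x=S_{\lambda_i}(u_i)$, starting from the nodes $x$ and $0$. If $u$ fits $\Lambda$, then $x=m_i/2$. Since $\tau_{\ell'-1}(m_i/2)=\tau_{\ell'}(m_i)/2$, we obtain the nodes
$$\tfrac12S_{\lambda_i}(u_i)\pm\tfrac14\tau_{\ell'}(m_i),\qquad\ell_i<\ell'\le n.$$
The midpoint $m_i$ is at distance at least 1 from $2^{\ell_i}\mathbb Z$, so $|\tau_{\ell'}(m_i)|\ge1$.

Substitute one such node for the $i$-th term of $A_\Lambda$, and clamp the result within $\kappa$ of $A_\Lambda$. This gives $A_\Lambda\pm\kappa\,\mathrm{sign}\,\tau_{\ell'}(m_i)$. Substituting $B_j^\pm$ for $B$ and clamping likewise gives $A_\Lambda\pm\kappa\xi_j$.

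Read $A_\Lambda+\kappa$ as *true* and $A_\Lambda-\kappa$ as *false*. We then have all these signs and their negations. By Lemma 2(ii), a Boolean circuit of size $T+O(Dn)$ computes $g(\xi,u^\Lambda)$ from them. Push its negations to the inputs, which at most doubles its size, and replace AND by min and OR by max. The output $K_\Lambda$ satisfies (P2). It satisfies (P1) because it is a max-min combination of clamped nodes.

*Induction step.* Fix $\Lambda$ of length $d-1$, and write $\Lambda\lambda$ for its extension by a label $\lambda$. By increasing level, we build nodes $G_\lambda$ that always lie within $\kappa$ of $A_{\Lambda\lambda}$. Under the assumptions of (b), for odd $u$ fitting $\Lambda\lambda$, they satisfy
$$g^-(u^\Lambda)\le(G_\lambda-A_{\Lambda\lambda})/\kappa\le g^+(u^\Lambda).\tag{1}$$
Unlike in (P2) for $K_{\Lambda\lambda}$, coordinate $d$ is not rounded here.

An odd integer is the midpoint of its level-1 interval, so at level 1 we take $G_\lambda=K_{\Lambda\lambda}$. For $\lambda=(\ell,\pi)$ with $\ell\ge2$, put
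$$X=G_{(\ell-1,0)}+\omega2^{\ell-4},\qquad Y=G_{(\ell-1,1)}-\omega2^{\ell-4},$$
and let $G_\lambda$ be
$$\max\big(\min(X,K_{\Lambda\lambda}),\,Y\big)$$
clamped within $\kappa$ of $A_{\Lambda\lambda}$.

To check (1), let $m$ be the midpoint of the plateau containing $u_d$. Then $m$ is even and $A:=A_{\Lambda\lambda}=A_\Lambda+\omega m/4$. Call $(Z-A)/\kappa$ the *offset* of a node $Z$. The left half of the plateau is a plateau of $(\ell-1,0)$, and the right half is a plateau of $(\ell-1,1)$. Their midpoints are $m\mp2^{\ell-2}$, which the constants in $X$ and $Y$ compensate exactly.

- *Case $u_d<m$.* By induction, the offset of $X$ lies between $g^-(u^\Lambda)$ and $g^+(u^\Lambda)$. The offset of $K_{\Lambda\lambda}$ is at least $g^-(u^{\Lambda\lambda})\ge g^-(u^\Lambda)$. So the offset of their minimum satisfies (1). The staircase of $(\ell-1,1)$ has slope 1 on the left half, and $m-u_d\ge1$. Hence $Y\le A-\omega/2+\kappa=A-\kappa$, and $Y$ does not affect the maximum.
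- *Case $u_d>m$.* By induction, the offset of $Y$ lies between $g^-(u^\Lambda)$ and $g^+(u^\Lambda)$. The offset of $\min(X,K_{\Lambda\lambda})$ is at most $g^+(u^{\Lambda\lambda})\le g^+(u^\Lambda)$. So the offset of the maximum satisfies (1).

In both cases clamping changes nothing. Finally, $[0,N]$ is a single plateau of $(n,0)$, so $K_\Lambda=G_{(n,0)}-\omega N/8$ satisfies (P1) and (P2).

*Size.* There are at most $2(2n)^D$ sequences. Each one of full length costs $O(T+D^2n+DJ)$, and the anchors and induction steps cost $O(D)$ per sequence. The staircases and their digits cost $O(Dn^2)$ in total. □

### D. Serializing a Topical Map

We now use Lemma 3 to compare $f(z)$ with an estimate $v$, and move $v$ accordingly. Algorithm 1 builds the gadget without knowing $z$.

**Algorithm 1: Serialization of a topical map**
```
1  v ← chance node averaging max_i z_i and min_i z_i
2  for t = 4, …, b+2 do
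3      h ← 2^(−t)
4      C ← network of Lemma 3 for the sign of f at resolution h
5      repeat 16(D+1) times
6          v ← new node of value v + h·C((z − v + 2)/h)   /* Lemma 1 */
7  return the gadget rooted at v
```

**Theorem 1.** *Let $f:\mathbb R^D\to\mathbb R$ be topical with $f(0)=0$. If a Boolean circuit of size $T$ $(\epsilon/4)$-computes $f$, then $f$ is $\epsilon$-serialized by a gadget with rewards in $[-4,4]$ and size*
$$O\big(Db\,(2b+8)^D(T+D^2b)\big).$$
*The gadget can be built from the circuit in time polynomial in this bound.*

*Proof.* Let $\hat f(z)=f(z')$, where $z'_i=\max(z_i,\max_jz_j-1)$. This map is topical, and it equals $f$ on all translates of $[0,1]^D$ along $\mathbf 1$. The vector $z'$ can be translated into $[0,1]^D$. So a circuit of size $T+O(Db)$ evaluates $\hat f$ within $\epsilon/4$ on the points of $[-2,2]^D$ whose coordinates are multiples of $\epsilon/4$.

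Fix $h=2^{-t}$ with $4\le t\le b+2$, so that $h\ge\epsilon/4$. Put $N=4/h$ and $\phi(u)=\hat f(hu-2\cdot\mathbf 1)$. For $m\in\{0,\dots,N\}^D$, define:

- $g(m)=+1$ iff the circuit's estimate of $\phi(m)$ is nonnegative;
- $g^-(m)=+1$ iff $\phi(m)\ge h$;
- $g^+(m)=+1$ iff $\phi(m)\ge-h$.

The maps $g^\pm$ are nondecreasing, and $g^-\le g\le g^+$. Let $C$ be given by Lemma 3 with $J=0$ and $B=0$.

Fix $z\in[0,1]^D$ and write $e=f(z)-v$. We show that $|e|\le8h$ throughout scale $h$, and that $|e|\le4h$ at its end. After line 1, $|e|\le\frac12=8\cdot2^{-4}$.

If $|e|\le8h$, then $|z_i-v|\le\frac32$ for all $i$. So $u=(z-v\mathbf 1+2\cdot\mathbf 1)/h$ lies in $[1,N-1]^D$, and $\phi(u)=e$. Line 6 replaces $e$ by $e'=e-\kappa h\beta$, with $|\beta|\le1$.

If $e\ge3h$, then $\phi(\underline u)>h$ and $\beta=1$. If $e\le-3h$, then $\phi(\overline u)<-h$ and $\beta=-1$. Consequently, in all cases,
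$$|e'|\le\max(|e|-\kappa h,\,4h).$$
After $4/\kappa=16(D+1)$ steps we have $|e|\le4h$, which is the bound required at the next scale. The last scale ends with $|e|\le\epsilon$.

The gadget contains $O(Db)$ copies of networks with $n\le b+4$. Its rewards are at most $hN=4$ in absolute value. □

The theorem also applies outside games. It shows that nonnegative weights cost only a polylogarithmic factor in fixed dimension.

**Corollary 1.** *Fix $D$. Let $\psi:[0,1]^D\to\mathbb R$ be nondecreasing and 1-Lipschitz for the sup norm, with $\psi(0)=0$. If a Boolean circuit of size $T$ $(\epsilon/4)$-computes $\psi$, then a network of size $O((T+b)\,b^{D+2})$ approximates $\psi$ within $\epsilon$ on $[0,1]^D$.*

*Proof.* Let $f(z,z_0)=z_0+\psi(\Pi(z-z_0\mathbf 1))$, where $\Pi$ clips each coordinate to $[0,1]$. The Lipschitz condition makes $f$ nondecreasing in $z_0$, so $f$ is topical. Apply Theorem 1 with $D+1$ arguments, and set $z_0=0$. □

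### E. Serializing a Matrix Game

Linear programming takes polynomial time, so Theorem 1 already serializes $k\times k$ games in size $b^{O(k^2)}$. To reduce the exponent to $O(k)$, we let the players announce their strategies coarsely. What remains is a nearly linear map, and for such maps the exponential dependence on $D$ disappears.

**Lemma 4.** *Let $p\in\mathbb R^D$ be a rational probability vector with positive entries, and let $\eta\le1/(128D^2b)$. Let $q:\mathbb R^D\to\mathbb R$ satisfy $q(0)=0$, $q(z+c\mathbf 1)=q(z)$ for all $c$, and*
$$|q(z)-q(z')|\le\eta\sum_ip_i|z_i-z'_i|.$$
*Suppose that $q$ can be evaluated exactly at rational points, in time polynomial in $D$, $b$, and the bit lengths of $p$ and of the point. Then a gadget that $\epsilon$-serializes $p\cdot z+q(z)$ can be built in time polynomial in $D$, $b$ and the bit length of $p$.*

*Proof.* Let $z\in[0,1]^D$, $A=p\cdot z$ and $y_i=p_i(z_i-A)\in[-1,1]$. The quantities $A$ and
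$$A+y_i=(1-p_i)A+p_iz_i,\qquad A-y_i=p_i^2z_i+(1+p_i)\sum_{j\ne i}p_jz_j$$
are convex combinations of the $z_j$, hence chance nodes. Put $\rho(y)=q((y_i/p_i)_i)$. Then $\rho(y)=q(z)$, the map $\rho$ is $\eta$-Lipschitz for the $\ell_1$ norm, and $|q(z)|\le\eta$.

We use the scales $h=2^{-4},\dots,2^{-b-2}$, with 64 steps per scale. Let $M=64(b-1)$ be the total number of steps, and let $\theta=1/M$. A coefficient $\alpha$ starts at $(1-\theta)^{-M}\le4$ and is multiplied by $1-\theta$ at each step, so that it ends at 1. We track the error
$$e=A+\alpha\,q(z)-v.$$
We start from $v=A$, so $|e|\le\frac12$. As before, we maintain $|e|\le8h$ during scale $h$. This implies $|A-v|\le1$.

*One step.* Set
$$N=4/h,\qquad u=(A-v+2)/h,\qquad B=2\theta(A-v)/h,\qquad W=DMh.$$
Then $u\in[1,N-1]$. For each shift $j\in\{0,\dots,4D-1\}$, let
$$x_i=\frac{y_i+1}{W}+\frac j{4D}\in[0,2^{b+2}].$$
Up to additive constants, $B\pm2Dx_i$ equals $2\theta(A\pm y_i-v)/h$. It is therefore a network gate on the inputs allowed by Lemma 1. Lemma 2(i) then provides $B\pm2D\,\tau_\ell(x_i)$ for $1\le\ell\le b+2$. We use these nodes as side inputs.

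Call the shift *clean* if every $x_i$ is at distance at least $1/(8D)$ from $\mathbb Z$. Each coordinate spoils at most one shift, so at least three quarters of the shifts are clean.

For a clean shift, the side inputs meet the condition of Lemma 3(b). By Lemma 2(ii), their signs $\xi$ determine the unit interval containing each $x_i$. The midpoints of these intervals give a point $\hat y(\xi)$ with $\|\hat y-y\|_\infty\le W/2$. Hence
$$\alpha|\rho(\hat y)-\rho(y)|\le2\eta D^2Mh\le h.$$

Apply Lemma 3 in dimension one, where $\omega=\frac12$ and $\kappa=\frac18$, to the predicate
$$g(\xi,m)=+1\iff hm-2+\alpha\rho(\hat y(\xi))\ge0.$$
It has polynomial-size circuits. It is nondecreasing in $m$, so we may take $g^\pm=g(\xi,\cdot)$. Note that $hu-2+\alpha\rho(y)=e$. Thus, for a clean shift, $\beta=1$ if $e\ge3h$, and $\beta=-1$ if $e\le-3h$.

Average the $4D$ networks, and let $\bar\beta$ be the average of their values $\beta$. Then $|\bar\beta|\le1$. If $|e|\ge3h$, then $\bar\beta$ has the sign of $e$ and $|\bar\beta|\ge\frac12$. Lemma 1 gives the new estimate and error
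$$v'=v+\theta(A-v)+h\bar\beta/8,\qquad e'=(1-\theta)e-h\bar\beta/8.$$
Hence $|e'|\le\max(|e|-h/16,\,4h)$, and 64 steps bring $|e|$ from $8h$ down to $4h$. At the end, $\alpha=1$ and $|e|\le\epsilon$. The gadget contains $4DM$ networks of polynomial size. □

**Theorem 2.** *Let $2\le k\le k'$. One can build, in time $(k'b)^{O(k)}$, a gadget of size $(k'b)^{O(k)}$ that $\epsilon$-serializes NEV on $k\times k'$ matrices. The same holds for $k'\times k$ matrices.*

*Proof.* In a $k\times k'$ game, the column player has an optimal strategy supported on at most $k$ columns [20]. So NEV is the minimum of the values of the $\binom{k'}k$ square submatrices of order $k$. For $k'\times k$ games it is the corresponding maximum. It thus suffices to treat $k'=k$.

Let $\eta=1/(128k^4(b+1))$, $\zeta=\eta/3$ and $\mu=\epsilon/(2k)$. Let $\mathcal N$ be the set of probability vectors proportional to $((1+\zeta)^{-j_a})_{a\le k}$, for integers
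$$0\le j_a\le\lceil\log_{1+\zeta}(1/\mu)\rceil.$$
Then $|\mathcal N|=(kb)^{O(k)}$, and its elements have bit length polynomial in $k$ and $b$. For $x^0\in\mathcal N$, let $Q(x^0)$ be the set of mixed strategies $x$ with $|x_a-x_a^0|\le\zeta x_a^0$ for all $a$.

Every strategy whose entries are all at least $\mu$ belongs to some $Q(x^0)$. To see this, round its entries down to powers of $1+\zeta$ and normalize. Each entry changes by a factor between $1/(1+\zeta)$ and $1+\zeta$.

For $x^0,y^0\in\mathcal N$, define
$$f_{x^0,y^0}(\Gamma)=\max_{x\in Q(x^0)}\ \min_{y\in Q(y^0)}x^\top\Gamma y,\qquad p_{aa'}=x_a^0y_{a'}^0.$$
The difference $q(\Gamma)=f_{x^0,y^0}(\Gamma)-p\cdot\Gamma$ is a max-min of linear forms with coefficients $x_ay_{a'}-p_{aa'}$. These coefficients sum to zero and are at most $3\zeta p_{aa'}=\eta p_{aa'}$ in absolute value. Moreover, $q$ can be evaluated by linear programming. Lemma 4, with $D=k^2$ and $b+1$ in place of $b$, therefore $(\epsilon/2)$-serializes $f_{x^0,y^0}$ in size polynomial in $k$ and $b$.

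The final gadget lets the maximizer choose $x^0$, lets the minimizer choose $y^0$, and continues with the gadget for $f_{x^0,y^0}$. It remains to show that, for $\Gamma$ with entries in $[0,1]$,
$$\Big|\max_{x^0}\min_{y^0}f_{x^0,y^0}(\Gamma)-\mathrm{NEV}(\Gamma)\Big|\le\epsilon/2.$$
Let $x^*$ and $y^*$ be optimal strategies. The strategy $(1-k\mu)x^*+\mu\mathbf 1$ lies in some $Q(x^0)$, and it secures $\mathrm{NEV}(\Gamma)-\epsilon/2$ against every $y$. This gives the lower bound. Likewise, $(1-k\mu)y^*+\mu\mathbf 1$ lies in some $Q(y^0)$, and it concedes at most $\mathrm{NEV}(\Gamma)+\epsilon/2$ against every $x$. This gives the upper bound. □

### F. Admissible Bounds and Policy Execution

To *substitute* a gadget $F$ into a zs-SG, replace each state $s$ by a copy of $F$. Reaching terminal $(a^1,a^2)$ pays $r(s,a^1,a^2)$, draws $s'$, and moves to the root of the copy for $s'$. As in plain serialization, discounting applies at this last step only. The result is a turn-based game. Its values at the roots form the fixed point of the $\gamma$-contraction $V\mapsto(F(\Gamma^s(V)))_s$.

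**Corollary 2.** *Let $2\le k\le k'$, $\gamma\in[0,1)$ and $\epsilon\in(0,1)$, and assign $k$ actions to one player and $k'$ to the other. There are gadgets $F^L$ and $F^U$ of size*
$$\Big(k'\log\frac4{(1-\gamma)\epsilon}\Big)^{O(k)}$$
*with the following property. Substitute them into any zs-SG with these action sets, discount $\gamma$ and rewards in $[0,1-\gamma]$, and let $L$ and $U$ be the resulting values. Then*
$$L\le\mathcal HL\le V^*\le\mathcal HU\le U\le L+\epsilon.$$
*Playing an optimal strategy of $\Gamma^s(L)$ in each state $s$ secures $L$ for the maximizer. Doing so with $\Gamma^s(U)$ secures $U$ for the minimizer.*

*Proof.* Let $\delta$ be the largest power of two with $\delta\le(1-\gamma)\epsilon/4$, and let $F$ $\delta$-serialize NEV. Put
$$F^L=\max(\min\Gamma,\,F-\delta),\qquad F^U=\min(\max\Gamma,\,F+\delta),$$
where $\min\Gamma$ and $\max\Gamma$ are the extreme entries. On matrices with entries in $[0,1]$, both take values in $[0,1]$, and
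$$\mathrm{NEV}-2\delta\le F^L\le\mathrm{NEV}\le F^U\le\mathrm{NEV}+2\delta.$$
The two induced operators therefore preserve $[0,1]^{\mathcal S}$, and their fixed points satisfy $L\le\mathcal HL$ and $\mathcal HU\le U$. Iterating $\mathcal H$ gives $\mathcal HL\le V^*\le\mathcal HU$. Each operator moves $V^*$ by at most $2\delta$, so each fixed point is within $2\delta/(1-\gamma)\le\epsilon/2$ of $V^*$.

If $x_s$ is optimal in $\Gamma^s(L)$, then $\Gamma^s(L)(x_s,a^2)\ge L(s)$ for every $a^2$. Unrolling this inequality shows that the expected return is at least $L(s)$ against any opponent. The minimizer's case is symmetric. □

In the terminology of [2], these bounds are uniformly improvable, and they already meet the stopping criterion of zsSG-HSVI. The gadgets do not depend on the states, the transitions or the rewards.

## V. Limits of Serialization

### A. Gadgets Are No Stronger than Circuits

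**Proposition 1.** *If a gadget with $E$ edges and rewards in $[-4,4]$ $\epsilon$-serializes $f$, then a Boolean circuit of size $E\cdot\mathrm{poly}(b+\log E)$ $(4\epsilon)$-computes $f$.*

*Proof.* Split the nodes into $O(E)$ binary operations. On $[0,1]^D$, all values are $O(E)$ in absolute value. Perform backward induction in fixed-point arithmetic, rounding values, probabilities and rewards to $O(b+\log E)$ bits. Each operation is 1-Lipschitz in the values of its children, so errors only add along paths, and their total can be kept below $\epsilon$. Round the result to the nearest multiple of $4\epsilon$. □

Fix $D$, and let $f$ be topical with $f(0)=0$. Theorem 1 applied to a lookup table shows that the smallest gadget has $\log E=O(b)$. Theorem 1 and Proposition 1 thus determine its size from the circuit complexity of $f$, up to factors polynomial in $b$ and a factor 4 in precision.

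### B. Many Successive Decisions Are Necessary

**Proposition 2.** *Let $\epsilon<1/64$. Suppose that a gadget of size $E$ $\epsilon$-serializes NEV on $2\times2$ matrices, and that each path contains at most $d$ decision nodes. Then $d\ge1$ and*
$$(1+E/d)^d\ge\frac1{8\sqrt\epsilon}.$$
*In particular, $E=\Omega(b)$ always, $E=\Omega(\epsilon^{-1/(2d)})$ for fixed $d$, and size polynomial in $b$ requires $d=\Omega(b/\log b)$.*

*Proof.* For $t\in[0,1]$, the matrix $\mathrm{diag}(t,1)$ has value $t/(1+t)$, whose second derivative is at most $-\frac14$. On an interval of length $w$, this function exceeds its chord at the midpoint by at least $w^2/32$. An affine approximation within $\epsilon$ thus requires $w\le8\sqrt\epsilon$. So the gadget's value has at least $1/(8\sqrt\epsilon)>1$ affine pieces in $t$, and $d\ge1$.

Define the *height* of a node as the largest number of decision nodes on a path starting from it. Let $E_j$ count the edges leaving decision nodes of height $j$. Consider an interval on which all nodes of height below $j$ are affine. There, each decision node of height $j$ is an envelope of affine functions, so it has fewer breakpoints than outgoing edges. Chance nodes add no breakpoints. Hence the interval splits into at most $1+E_j$ intervals on which all nodes of height at most $j$ are affine. The total number of pieces is at most $\prod_{j\le d}(1+E_j)\le(1+E/d)^d$. □

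## VI. Conclusion and Future Work

For bounded action sets, a simultaneous move can be replaced, independently of the payoffs, by an acyclic turn-based game of size polylogarithmic in the precision. The same is true of every efficiently computable topical map with boundedly many arguments. Serialized bounds can therefore be made as tight as desired, at the price of many successive decisions. Three questions remain.

*a) The exponent:* For fixed $k$, our bounds on the size are $\Omega(b)$ and $b^{O(k)}$. We do not know whether the exponent must grow with $k$.

*b) Intermediate rewards:* Our gadgets use rewards on their edges. Removing them would make the error proportional to the spread of the payoffs, which would be useful for undiscounted criteria.

*c) Search:* The gadgets embed linear programming circuits and are far too large for practical use. It would be interesting to know whether small gadgets, fitted to a family of games, give better heuristics than plain serialization.
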